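\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Lb}{\mathrm{L}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Gb}{\mathrm{G}}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\lj}{\overline{\lambda^j}}
\newcommand{\re}{\mathsf{re}}
\newcommand{\im}{\mathsf{im}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On structured backward errors of eigenpairs of matrix polynomials: one short proof for eight structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
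\maketitle

{\small
\noindent{\bf Abstract.}
Adhikari and Alam determined the structured backward errors of a finite approximate eigenpair of a complex symmetric, skew-symmetric, Hermitian, skew-Hermitian, even or odd matrix polynomial. Perturbations are measured by the root sum of squares of the Frobenius or spectral norms of their coefficients. We obtain their general formulas and minimal perturbations, including uniqueness for the Frobenius norm, by one argument for all these structures. It consists of a scalar linear equation, an inner product identity and a $2\times2$ matrix with orthogonal columns, and it uses no dilation theorem or structured mapping theorem. We also correct one special case asserted in their paper and deduce several of their bounds for structured linearizations.

\medskip\noindent{\bf Keywords.} Structured matrix polynomial, structured backward error, minimal perturbation, linearization.

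\noindent{\bf AMS subject classifications.} 65F15, 15A18, 65F35
}

\section{Introduction}
Let $\Pb(z)=\sum_{j=0}^m z^jA_j$ have coefficients in $\C^{n\times n}$, and let $(\lam,x)\in\C\times\C^n$ be an approximate eigenpair of $\Pb$. Its backward error is the size of a smallest $\triangle\Pb$ for which $(\Pb(\lam)+\triangle\Pb(\lam))x=0$, see~\cite{Tis00}. If $\Pb$ has a symmetry and $\triangle\Pb$ is required to share it, one speaks of the structured backward error.

The main result of Adhikari and Alam~\cite[Theorems 3.2, 3.5, 3.7, 3.10, 3.12 and 3.14]{AA} gives this quantity, and a perturbation attaining it, for the eight classes of Table~\ref{tab} and the two norms in (\ref{norm}). Their proofs proceed class by class. The coefficients of $\triangle\Pb$ are partitioned in a unitary basis containing $x$, least squares problems are solved for the first block column, and for the spectral norm the remaining block is supplied by the Davis--Kahan--Weinberger dilation theorem~\cite{DKW}. Ahmad and Mehrmann~\cite{AM1,AM2} extended the results to polynomials in homogeneous form, treating transposition and conjugate transposition in separate papers.

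The dilation theorem can be traded for the structured mapping theorems of Mackey, Mackey and Tisseur~\cite{MMT}, which describe the structured matrices of least norm taking one given vector to another; see~\cite{AA2} for several vectors. That route moves part of the work into the mapping theorems and leaves the least squares problems to be solved. For the Frobenius norm, Gnazzo and Robol~\cite{GR} cover arbitrary linear structures by means of the pseudoinverse of a matrix built from Kronecker products.

In this paper we give a direct proof, with the following features.

First, the structure is encoded in one complex number $\gamma$, and the least squares problems are replaced by one scalar equation $N\omega+\gamma\omega^*=\rho$. This gives a closed formula for all eight classes, and indeed for every sign pattern $A_j^*=\pm A_j$, where $*$ is either $T$ or $H$. No pseudoinverse is needed.

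Second, we neither partition nor parametrize the competing perturbations. We write down a candidate and observe that its inner product with a competitor does not depend on the competitor. Applied to the coefficients, this observation settles the Frobenius norm. Applied to their values at $x$, it gives the lower bound for the spectral norm, which a $2\times2$ computation shows to be attained.

The ingredients are classical. The use of minimum norm solutions of linear systems for structured backward errors goes back at least to~\cite{HH}. A symmetrized rank one matrix built from a Lagrange multiplier is familiar from least change secant updates~\cite{Gre}. Our $2\times2$ matrix is the simplest instance of the completion in~\cite{DKW}, and blocks of this kind occur in~\cite{MMT}. The minimal perturbations themselves are those of~\cite{AA}. Our contribution is the common formula and its short verification.

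Section~\ref{sec2} introduces the structures and solves the scalar equation. Section~\ref{sec3} proves the main theorem and translates it into the statements of~\cite{AA}. One special case asserted there is false, and we correct it in Remark~\ref{rem}. Section~\ref{sec4} applies the theorem to linearizations.

\section{Structured matrix polynomials}\label{sec2}
Fix $m\geq1$, an operation $*\in\{T,H\}$ and signs $\ep_0,\ldots,\ep_m\in\{1,-1\}$. We apply $*$ to vectors and scalars as well as to matrices, so that for $a\in\C$ we have $a^T=a$ and $a^H=\overline a$. Put
$$\bS:=\Big\{\sum_{j=0}^m z^jA_j \;:\; A_j\in\C^{n\times n},\ A_j^*=\ep_jA_j \mbox{ for } j=0:m\Big\}.$$
The classes studied in~\cite{AA} are listed in Table~\ref{tab}, whose last column is explained below.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
$\bS$ & $*$ & $\ep_j$ & critical $\lam$\\ \hline\hline
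symmetric, skew-symmetric & $T$ & $1,\ -1$ & $\C$\\ \hline
$T$-even, $T$-odd & $T$ & $(-1)^j,\ (-1)^{j+1}$ & $\{0\}$\\ \hline
Hermitian, skew-Hermitian & $H$ & $1,\ -1$ & $\R$\\ \hline
$H$-even, $H$-odd & $H$ & $(-1)^j,\ (-1)^{j+1}$ & $i\R$\\ \hline
\end{tabular}
\caption{The eight structures.}\label{tab}
\end{table}

For matrices of equal size, including vectors and scalars, we use the real inner product $\inp AB:=\re\,\mathrm{Tr}(B^HA)$. Since $\inp{A^*}{B^*}=\inp AB$, we have
\begin{equation}\label{key}
\inp A{Z+\ep Z^*}=2\inp AZ\qquad\mbox{whenever } A^*=\ep A,\ \ep=\pm1.
\end{equation}

Let $\Pb\in\bS$, $\lam\in\C$ and $x\in\C^n$ with $\|x\|_2=1$. Put $y:=\overline x$ if $*=T$, and $y:=x$ if $*=H$. In both cases $y^H=x^*$ and $y^*=x^H$. Split the residual along $y$:
$$r:=-\Pb(\lam)x=\rho y+s,\qquad \rho:=x^*r.$$
Then $y^Hs=0$, $s^*x=0$ and $\|s\|_2^2=\|r\|_2^2-|\rho|^2$. Finally, with $\lam^0=1$, put
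$$N:=\sum_{j=0}^m|\lam^j|^2,\qquad \gamma:=\sum_{j=0}^m\ep_j\lam^j\big(\lj\big)^*.$$
The terms of $\gamma$ have moduli $|\lam^j|^2$, and the first is $\ep_0$. Hence $|\gamma|\leq N$, with equality exactly when each term is $\ep_0|\lam^j|^2$, that is, when
\begin{equation}\label{crit}
\ep_j(\lam^j)^*=\ep_0\lam^j,\qquad j=0:m.
\end{equation}
In that case we call $\lam$ {\it critical} for $\bS$.

\begin{lemma}\label{lem}
Set $\omega:=\rho/(2N)$ if $\lam$ is critical, and $\omega:=(N\rho-\gamma\rho^*)/(N^2-|\gamma|^2)$ otherwise. Then $N\omega+\gamma\omega^*=\rho$.
\end{lemma}

\pf If $\lam$ is not critical, substitute and use $\gamma^*=\overline\gamma$, which holds because $\gamma$ is real when $*=T$. If $\lam$ is critical, then $\gamma=\ep_0N$, and (\ref{crit}) gives $\Pb(\lam)^*=\ep_0\Pb(\lam)$. Hence $\rho=-x^*\Pb(\lam)x$ satisfies $\rho^*=\ep_0\rho$, so that $N\omega=\gamma\omega^*=\rho/2$. \eop

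\section{Structured backward errors}\label{sec3}
For $\triangle\Pb(z)=\sum_{j=0}^mz^j\triangle A_j$ and $M\in\{2,F\}$, let
\begin{equation}\label{norm}
\nrm{\triangle\Pb}_M:=\Big(\sum_{j=0}^m\|\triangle A_j\|_M^2\Big)^{1/2},
\end{equation}
where $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Call $\triangle\Pb$ {\it admissible} if $\triangle\Pb\in\bS$ and $\triangle\Pb(\lam)x=r$. The structured backward error is
$$\eta_M^{\bS}=\eta_M^{\bS}(\lam,x,\Pb):=\inf\{\nrm{\triangle\Pb}_M:\triangle\Pb\mbox{ is admissible}\}.$$
Without the symmetry conditions the infimum is $\eta=\eta(\lam,x,\Pb):=\|r\|_2/\sqrt N$ for both norms. Indeed, this is a lower bound by the Cauchy--Schwarz inequality, and $\triangle A_j=\lj\,rx^H/N$ attains it.

\subsection{A formula for all structures}

\begin{theorem}\label{main}
Let $\Pb\in\bS$, $\lam\in\C$ and $\|x\|_2=1$, and keep the notation of Section~\ref{sec2}. Then
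$$\eta_F^{\bS}=\sqrt{\delta+2\,\frac{\|r\|_2^2-|\rho|^2}{N}},\qquad
\eta_2^{\bS}=\sqrt{\delta+\frac{\|r\|_2^2-|\rho|^2}{N}},$$
where
$$\delta:=2\inp\rho\omega=\left\{\begin{array}{ll}
|\rho|^2/N, & \mbox{if $\lam$ is critical,}\\[4pt]
2\,\dfrac{N|\rho|^2-\re(\gamma\rho^*\overline\rho)}{N^2-|\gamma|^2}, & \mbox{otherwise.}
\end{array}\right.$$
For $j=0:m$, define $a_j:=\lj\omega+\ep_j\big(\lj\omega\big)^*$, $b_j:=\lj s/N$ and
$$E_j:=a_jyy^*+b_jy^*+\ep_jyb_j^*,\qquad
G_j:=E_j-\ep_j\overline{a_j}\,\frac{b_jb_j^*}{\|b_j\|_2^2},$$
with $G_j:=E_j$ if $b_j=0$. Then $\Eb(z):=\sum_jz^jE_j$ is the only admissible polynomial with $\nrm\Eb_F=\eta_F^{\bS}$, and $\Gb(z):=\sum_jz^jG_j$ is admissible with $\nrm\Gb_2=\eta_2^{\bS}$.
\end{theorem}

\pf {\it Admissibility.} Put $w:=\omega y+s/N$ and $Z_j:=\lj wx^H$. Since $x^H=y^*$, we have $E_j=Z_j+\ep_jZ_j^*$, so $\Eb\in\bS$. Since $y^*x=1$ and $b_j^*x=0$, we have $E_jx=a_jy+b_j$. Thus, by Lemma~\ref{lem},
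$$\Eb(\lam)x=(N\omega+\gamma\omega^*)y+s=r.$$
The term subtracted in $G_j$ annihilates $x$, and it has the symmetry of $E_j$ because $a_j^*=\ep_ja_j$. So $\Eb$ and $\Gb$ are both admissible.

\smallskip
{\it Lower bounds.} Let $\triangle\Pb$ be admissible. Apply (\ref{key}) first to $\triangle A_j$, and then to the scalar $x^*\triangle A_jx$, which has the same symmetry. This gives
\begin{align*}
\sum_j\inp{\triangle A_j}{E_j}
 &=2\sum_j\inp{\lam^j\triangle A_jx}{w}=2\inp rw=\delta+\frac{2\|s\|_2^2}N,\\
\sum_j\inp{\triangle A_jx}{E_jx}
 &=\sum_j\Big(\inp{x^*\triangle A_jx}{a_j}+\inp{\triangle A_jx}{b_j}\Big)
 =2\inp\rho\omega+\frac{\inp rs}N=\delta+\frac{\|s\|_2^2}N.
\end{align*}
The right-hand sides do not depend on $\triangle\Pb$. Taking $\triangle\Pb=\Eb$ shows that they equal $\nrm\Eb_F^2$ and $\sum_j\|E_jx\|_2^2$, respectively. Hence the sequence $(\triangle A_j-E_j)_j$ is orthogonal to $(E_j)_j$, and $(\triangle A_jx-E_jx)_j$ is orthogonal to $(E_jx)_j$. By Pythagoras' theorem,
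$$\nrm{\triangle\Pb}_F^2=\nrm\Eb_F^2+\nrm{\triangle\Pb-\Eb}_F^2,\qquad
\nrm{\triangle\Pb}_2^2\geq\sum_j\|\triangle A_jx\|_2^2\geq\sum_j\|E_jx\|_2^2.$$
The first relation proves all the assertions about the Frobenius norm. In view of the second, it remains to show that $\|G_j\|_2=\|E_jx\|_2$.

\smallskip
{\it Attainment.} If $b_j=0$, both sides equal $|a_j|$. Otherwise put $\beta:=\|b_j\|_2$ and $U:=[\,y,\ b_j/\beta\,]$. Then $U$ has orthonormal columns and
$$G_j=U\begin{bmatrix}a_j&\ep_j\beta\\ \beta&-\ep_j\overline{a_j}\end{bmatrix}U^*.$$
The columns of the middle factor are orthogonal and both have length $\sqrt{|a_j|^2+\beta^2}$. Therefore $\|G_j\|_2=\sqrt{|a_j|^2+\beta^2}=\|E_jx\|_2$. \eop

This completes the proof of the main result. The rest of the section only rewrites it in the notation of~\cite{AA}. A quotient with denominator $\|s\|_2^2$ is to be omitted when $s=0$.

If $\lam$ is critical, then (\ref{crit}) and $\rho^*=\ep_0\rho$ give $a_j=\lj\rho/N$ and $\ep_jb_j^*=\ep_0\lj s^*/N$. Hence
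\begin{equation}\label{critform}
\eta_F^{\bS}=\sqrt{\frac{2\|r\|_2^2-|\rho|^2}N}\leq\sqrt2\,\eta,\qquad
\eta_2^{\bS}=\eta,\qquad
E_j=\frac{\lj}N\big(ry^*+\ep_0yr^*-\rho yy^*\big).
\end{equation}

\subsection{Symmetric, skew-symmetric, $T$-even and $T$-odd polynomials}
Here $\rho=x^Tr$ and $s=(I-xx^H)^Tr$. Put $N_+:=\sum_{\ep_j=1}|\lam^j|^2$.

\begin{corollary}\label{corT}
Let $*=T$. If $N_+=0$, then $\rho=0$, $\eta_F^{\bS}=\sqrt2\,\eta$, $\eta_2^{\bS}=\eta$ and $G_j=E_j$ for all $j$. If $N_+>0$, then $\delta=|\rho|^2/N_+$ and
\begin{align*}
E_j&=\frac{\lj\rho}{N_+}\,\overline xx^H+\frac{\lj}N\big(sx^H+\overline xs^T\big),&
G_j&=E_j-\frac{\lj\,\overline\rho\,ss^T}{N_+\|s\|_2^2},&&\mbox{if }\ep_j=1,\\
E_j&=\frac{\lj}N\big(sx^H-\overline xs^T\big),& G_j&=E_j,&&\mbox{if }\ep_j=-1.
\end{align*}
\end{corollary}

\pf We have $N+\gamma=2N_+$, so Lemma~\ref{lem} reads $2N_+\omega=\rho$. If $N_+=0$, then $\rho=0$ and hence $\omega=0$. In either case, substitute $a_j=(1+\ep_j)\lj\omega$ in Theorem~\ref{main}. \eop

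For symmetric polynomials $N_+=N$, and for skew-symmetric ones $N_+=0$. For $T$-even and $T$-odd polynomials, $N_+$ is the sum of $|\lam^j|^2$ over even and odd $j$, respectively, and it vanishes only in the $T$-odd case with $\lam=0$. Together with (\ref{critform}), this gives the formulas and perturbations of~\cite[Theorems 3.2, 3.5, 3.7 and 3.10]{AA}.

\begin{remark}\label{rem}\rm
For $T$-even or $T$-odd polynomials with $m$ odd and $|\lam|=1$, we have $N_+=N/2$, and therefore
$$\eta_F^{\bS}=\sqrt2\,\eta,\qquad \eta_2^{\bS}=\sqrt{\eta^2+|x^Tr|^2/N}.$$
Theorems 3.7 and 3.10 of the arXiv version of~\cite{AA} state the first equality, but also assert that $\eta_2^{\bS}=\eta$ in this case. That assertion conflicts with their own general formula, and it holds only if $x^Tr=0$. For example, take $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $\lam=1$ and $x=[1,\,0]^T$. Both $I+zJ$ and $J+zI$ then have $\eta=1$ and $\eta_2^{\bS}=\sqrt{3/2}$.
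\end{remark}

\subsection{Hermitian, skew-Hermitian, $H$-even and $H$-odd polynomials}
Here $\rho=x^Hr$ and $s=(I-xx^H)r$. Put $\theta_j:=1$ if $\ep_j=1$, and $\theta_j:=i$ if $\ep_j=-1$. Let $K$ be the real $2\times(m+1)$ matrix with columns $[\re(\theta_j\lam^j),\,\im(\theta_j\lam^j)]^T$, and let $K^\dag$ be its Moore--Penrose pseudoinverse.

\begin{corollary}\label{corH}
Let $*=H$ and $\widehat r:=K^\dag[\re\,\rho,\ \im\,\rho]^T$. Then $\delta=\|\widehat r\|_2^2$, $a_j=\theta_j\widehat r_j$ and
$$E_j=a_jxx^H+\frac1N\big(\lj sx^H+\ep_j\lam^jxs^H\big),\qquad
G_j=E_j-a_j\frac{ss^H}{\|s\|_2^2}.$$
\end{corollary}

\pf Put $t_j:=a_j/\theta_j=2\inp\omega{\theta_j\lam^j}$, so that $t=2K^T[\re\,\omega,\ \im\,\omega]^T$. The equation $\sum_j\lam^ja_j=\rho$ says that $Kt=[\re\,\rho,\ \im\,\rho]^T$. Since $t$ lies in the range of $K^T$, it follows that $t=\widehat r$ and $\|t\|_2^2=2\inp\rho\omega=\delta$. The expression for $G_j$ follows from $\ep_j\overline{a_j}=a_j$ and the fact that $a_j=0$ when $\lam^j=0$. \eop

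Corollary~\ref{corH} and (\ref{critform}) give~\cite[Theorems 3.12 and 3.14]{AA}, together with their skew-Hermitian and $H$-odd counterparts.

\section{Backward errors of structured linearizations}\label{sec4}
Let $\Lambda:=[\lam^{m-1},\ldots,\lam,1]^T$. Consider an $mn\times mn$ pencil $\Lb$ with
$$\Lb(\lam)(\Lambda\otimes I_n)=v\otimes\Pb(\lam),\qquad \|v\|_2=1.$$
This relation holds for the linearizations considered in~\cite{AA}. Suppose that $\Lb$ belongs to a class $\bS'$ of pencils, defined as in Section~\ref{sec2} with the same operation $*$ as $\bS$. The approximate eigenvector of $\Lb$ corresponding to $x$ is $\xi:=(\Lambda\otimes x)/\|\Lambda\|_2$. Write $\eta'_M:=\eta_M^{\bS'}(\lam,\xi,\Lb)$.

\begin{theorem}\label{lin}
Assume that $r\neq0$, and put $\tau:=\eta(\lam,\xi,\Lb)/\eta(\lam,x,\Pb)$. Then $\sqrt{(m+1)/(2m)}\leq\tau\leq1$, and the following hold.
\begin{enumerate}
\item Suppose that $\lam$ is critical for $\bS'$, or $\bS'$ is $T$-even and $|\lam|\leq1$, or $\bS'$ is $T$-odd and $|\lam|\geq1$. Then $\tau\leq\eta'_M/\eta\leq\sqrt2\,\tau$ for $M\in\{2,F\}$.
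\item Suppose that $\lam$ is critical for both $\bS$ and $\bS'$. Then $\eta'_2/\eta_2^{\bS}=\tau$ and $\tau\leq\eta'_F/\eta_F^{\bS}\leq\sqrt2\,\tau$. If both classes are skew-symmetric, then $\eta'_F/\eta_F^{\bS}=\tau$.
\end{enumerate}
\end{theorem}

\pf Primes mark the quantities attached to $(\lam,\xi,\Lb)$. We have $N'=1+|\lam|^2$, $r'=(v\otimes r)/\|\Lambda\|_2$ and $\rho'=(\Lambda^*v)\rho/\|\Lambda\|_2^2$. With $q:=|\lam|^2$, this gives
$$\tau^2=\frac N{(1+q)\|\Lambda\|_2^2}=\frac N{2N-(1+q^m)}.$$
The bounds on $\tau$ follow from $2N/(m+1)\leq1+q^m\leq N$, where the first inequality is obtained by summing $q^j+q^{m-j}\leq1+q^m$ over $j$. (These bounds are due to~\cite[Lemma A.1]{HMT}.)

Each hypothesis of part 1 implies $\delta'\leq2|\rho'|^2/N'$. In the last two cases this follows from Corollary~\ref{corT}, since $N'_+\geq N'/2$. Theorem~\ref{main} then gives $\eta'_M\leq\sqrt2\,\eta(\lam,\xi,\Lb)$, while $\eta'_M\geq\eta(\lam,\xi,\Lb)$ by definition.

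For part 2, put $c:=|\rho|^2/\|r\|_2^2$. Then $c'=c\,|\Lambda^*v|^2/\|\Lambda\|_2^2$, so $0\leq c'\leq c\leq1$. By (\ref{critform}), the two ratios equal $\tau$ and $\tau\sqrt{(2-c')/(2-c)}$. In the skew-symmetric case $c=c'=0$. \eop

Theorem~\ref{lin} contains the bounds of~\cite[Theorems 4.3--4.5, 4.9 and 4.10]{AA}. We do not treat the further comparisons in Theorems 4.7 and 4.8 of that paper, or its results on pseudospectra.

\bigskip\noindent{\bf Conclusion.}
For the norms (\ref{norm}), the structured backward errors of all eight classes are governed by the scalar equation $N\omega+\gamma\omega^*=\rho$. Its solution determines the minimal perturbations. Their minimality follows from Pythagoras' theorem and, for the spectral norm, from the orthogonality of the columns of a $2\times2$ matrix.

\end{document}
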